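# Distributed Identification with Binary Sensors under Ergodic Data and Arbitrarily Sparse Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents estimates the coefficient $\theta^*$ of a linear stochastic system from binary-valued outputs. Fu, Chen and Zhao proved that a truncated sign algorithm is strongly consistent for bounded, geometrically mixing regressors, iid noise and bounded intercommunication intervals. We give a necessary and sufficient condition for consistency of the same algorithm over balanced networks with self-weights bounded away from zero: every group of agents that cannot identify $\theta^*$ must receive infinite total weight from the others. The data need only be stationary and ergodic, with integrable regressors and zero as the unique conditional median of the noise. The gaps between communications are unrestricted, the network may depend on all the data, and the truncations may be omitted. Under further conditions on the data we obtain a convergence rate for every such non-anticipating network. Examples show that the assumptions on moments and weights cannot be dropped.

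## 1. Introduction

The nodes of a wireless sensor network are usually cheap and battery-powered. Their measurements may consist of a single bit, and their radios may stay off for long periods. A node often observes only some directions of the unknown parameter, so some communication is unavoidable. It is natural to ask how little is enough.

This paper answers the question for the algorithm of Fu, Chen and Zhao [1]. There, each agent learns whether its output lies below its own prediction, takes a sign-error step, and averages with its neighbours. Using expanding truncations [2], Theorem 1 of [1] proves strong consistency for bounded, stationary, geometrically $\alpha$-mixing regressors with densities. The noise is iid, independent of the regressors, and has a continuous density. The weights are doubly stochastic, and the network is jointly connected over intervals of bounded length. Removing the bound on the regressors is left open in [1].

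Several related results are available. For one agent, Chen and Yin [3] analysed a truncated sign algorithm with stationary ergodic, square integrable signals. For networks, Wang, Zhao and Zhang [4] and Guo and Zhang [5] allow non-persistent excitation on a fixed connected graph. Wang, Guo, Zhao and Zhang [6] treat quantized communication over ergodic Markovian topologies. The works [4]–[6] cover fixed thresholds and nonstationary regressors, which we do not. They require bounded regressors, a known compact set containing $\theta^*$, and known noise distributions. Unrestricted gaps have been treated in noise-free problems, such as averaging [7] and intersection of convex sets [8]. With independent samples, gaps of restricted growth are studied in [9]. We know of no earlier consistency result that allows both unrestricted gaps and merely ergodic noise.

The contributions are as follows. First, we show that the estimates of [1] converge over every balanced network with self-weights bounded away from zero, with or without truncations. No boundedness, mixing, independence or density is assumed. Second, we characterize the networks for which the limit is $\theta^*$. Third, for noise independent of the past, we bound the error in terms of the number of completed communication epochs. With a large enough gain, $O(\log k)$ communication instants give the rate $O(\sqrt{\log\log k/k})$. Finally, we give examples that mark the limits of these results.

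Section 2 states the problem and the algorithms, and Section 3 the assumptions. Consistency is proved in Section 4 and the rate in Section 5. Section 6 contains the examples and Section 7 concludes. Two estimates for series are placed in the Appendix.

**Table 1. Notations**

| Symbol | Meaning |
|---|---|
| $\lvert v\rvert$ | Euclidean norm, or spectral norm of a matrix |
| $\mathbb I_{[\cdot]}$, $\mathbb E$ | Indicator, expectation |
| $\mathbf I$ | Identity |
| $I$, $[s,t)$ | Finite intervals of integers |
| $C$, $c$ | Positive constants that may change from line to line |

## 2. Problem Formulation and Identification Algorithms

Let $\mathcal V=\{1,\dots,N\}$ be the set of agents. The network at time $k\ge1$ is described by a row-stochastic matrix $W(k)=[w_{ij}(k)]$. The neighbours of agent $i$ are $N_i(k)=\{j:w_{ij}(k)>0\}$. The local systems are
$$y_{i,k+1}=\phi_{i,k}^T\theta^*+d_{i,k+1},\qquad \theta^*\in\mathbb R^l. \tag{1}$$
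Agent $i$ knows $\phi_{i,k}$ and sets the threshold of its sensor at $\phi_{i,k}^T\theta_{i,k}$, where $\theta_{i,k}$ is its estimate. It can therefore compute
$$g_{i,k}=\phi_{i,k}\big(2\,\mathbb I_{[y_{i,k+1}<\phi_{i,k}^T\theta_{i,k}]}-1\big). \tag{2}$$
For a gain $a>0$, the untruncated algorithm is
$$\theta_{i,k+1}=\sum_j w_{ij}(k)\theta_{j,k}-\frac ak\,g_{i,k}. \tag{3}$$
The truncated algorithm starts from $\sigma_{i,1}=0$ and sets
$$\begin{aligned}
\hat\sigma_{i,k}&=\max_{j\in N_i(k)}\sigma_{j,k},\\
\theta'_{i,k+1}&=\Big\{\sum_j w_{ij}(k)\theta_{j,k}\mathbb I_{[\sigma_{j,k}=\hat\sigma_{i,k}]}-\frac ak\,g_{i,k}\Big\}\mathbb I_{[\sigma_{i,k}=\hat\sigma_{i,k}]},\\
\theta_{i,k+1}&=\theta'_{i,k+1}\mathbb I_{[|\theta'_{i,k+1}|\le\hat\sigma_{i,k}]},\\
\sigma_{i,k+1}&=\hat\sigma_{i,k}+\mathbb I_{[|\theta'_{i,k+1}|>\hat\sigma_{i,k}]}.
\end{aligned}\tag{4}$$
With $a=1$, (4) is the algorithm analysed in [1].

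## 3. Assumptions on Data and Network

**C1)** For each $i$, the sequence $\{(\phi_{i,k},d_{i,k+1})\}_{k\ge1}$ is stationary and ergodic, and $\mathbb E|\phi_{i,1}|<\infty$.

**C2)** For each $i$, zero is the unique conditional median of the noise. That is, almost surely, for all $t>0$,
$$\mathbb P(d_{i,2}\ge t\mid\phi_{i,1})<\tfrac12,\qquad \mathbb P(d_{i,2}\le -t\mid\phi_{i,1})<\tfrac12 .$$

**C3)** There are $\kappa>0$ and a probability vector $\pi$ with positive entries such that $\pi^TW(k)=\pi^T$ and $w_{ii}(k)\ge\kappa$ for all $i$ and $k$.

The next condition implies C2) and is used only for the rate.

**C4)** There is a filtration $\{\mathcal F_k\}$ such that the initial values, $W(k)$, $\phi_{i,k}$ and $d_{i,k}$ are $\mathcal F_k$-measurable, and each $d_{i,k+1}$ is independent of $\mathcal F_k$. The function $F_i(v)=\mathbb P(d_{i,2}<v)$ satisfies $F_i(0)=\frac12$ and has a derivative $f_i>0$ at zero. Moreover, $\mathbb E|\phi_{i,1}|^2<\infty$.

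Let $H_i$ be the smallest subspace containing $\phi_{i,1}$ almost surely, and let $P_i$ be the orthogonal projection onto it. For $S\subset\mathcal V$ put
$$H_S=\sum_{i\in S}H_i,\qquad q_S(k)=\sum_{i\in S,\ j\notin S}\pi_iw_{ij}(k).$$
Under C3), $q_S(k)=q_{\mathcal V\setminus S}(k)$, since both equal $\sum_{i\in S}\pi_i-\sum_{i,j\in S}\pi_iw_{ij}(k)$. Call a nonempty set $S$ *deficient* if $H_S\ne\mathbb R^l$. The criterion for consistency will be
$$\sum_{k=1}^\infty q_S(k)=\infty\quad\text{for every deficient }S\subset\mathcal V. \tag{5}$$

Following [7], the *infinite flow graph* joins $i$ and $j$ when $\sum_k(w_{ij}(k)+w_{ji}(k))=\infty$. The sets with $\sum_kq_S(k)<\infty$ are exactly the unions of its components. Hence (5) says that no component is deficient.

**Remark 1.** The assumptions of [1] imply C1)–C3) and (5). A stationary mixing sequence paired with an independent iid sequence is ergodic. Independent noise with median zero and a continuous density positive at zero satisfies C2). The network conditions of [1] give C3), with uniform $\pi$, and a connected infinite flow graph. The excitation condition of [1] gives $H_{\mathcal V}=\mathbb R^l$. Condition C3) also covers the weights $w_{ij}=1/|N_i|$ on an undirected graph, which are used in the simulation of [1] and need not be doubly stochastic.

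Define the convex functions
$$L_{i,k}(x)=|d_{i,k+1}-\phi_{i,k}^Tx|-|d_{i,k+1}|,\qquad G_i(x)=\mathbb EL_{i,1}(x).$$
We have $L_{i,k}(0)=0$ and $|L_{i,k}(x)-L_{i,k}(x')|\le|\phi_{i,k}^T(x-x')|$. So $G_i$ is finite without any moment of the noise.

**Lemma 1.** *Assume C1) and C2). Then $G_i(x)>0$ whenever $P_ix\ne0$. Moreover, there is an event $\Omega_0$ of probability one on which, for all $i$, $k$ and $x$,*
$$\phi_{i,k}\in H_i,\qquad \frac1n\sum_{m=1}^n|\phi_{i,m}|\to\mathbb E|\phi_{i,1}|,\qquad \frac1n\sum_{m=1}^nL_{i,m}(x)\to G_i(x).$$

*Proof.* For $u>0$,
$$|d-u|-|d|=\int_0^u(1-2\mathbb I_{[d\ge t]})\,dt,$$
and the symmetric formula holds for $u<0$. By C2), $\mathbb E[L_{i,1}(x)\mid\phi_{i,1}]$ is nonnegative, and it is positive where $\phi_{i,1}^Tx\neq0$. If $P_ix\ne0$, this event has positive probability by the minimality of $H_i$.

Birkhoff's ergodic theorem gives the limits for rational $x$. The Lipschitz bound extends them to all $x$. $\square$

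## 4. Strong Consistency over Arbitrarily Sparse Networks

The main result is the following.

**Theorem 1.** *Assume C1) and C2), and fix a sample path of $\{\phi_{i,k},d_{i,k+1}\}$ in $\Omega_0$. For every sequence $\{W(k)\}$ satisfying C3), every $a>0$ and all initial values, both (3) and (4) have the following properties.*

*i) For every $\theta^*$, the number of truncations is finite and all estimates converge. The agents of a component $\mathcal C$ of the infinite flow graph have a common limit $\theta_{\mathcal C}$, and $\theta_{\mathcal C}-\theta^*\perp H_{\mathcal C}$.*

*ii) The convergence*
$$\lim_{k\to\infty}\theta_{i,k}=\theta^*\qquad\text{for all } i\in\mathcal V\text{ and all }\theta^*\in\mathbb R^l$$
*holds if and only if (5) holds.*

The event $\Omega_0$ does not depend on the network. The weights may therefore be chosen with knowledge of all past and future data.

Two usual tools are unavailable. Communication may be much slower than the step size, for instance only at the times $2^{2^j}$, so the agents need not follow a common differential equation. Also, the noise series weighted by $1/k$ need not converge, so its effect cannot be treated as a summable error. We use instead an induction over groups of agents. It is in the spirit of Meshulam's proof that arbitrary products of finitely many affine projections have bounded orbits [10]; see [11], [12] for recent extensions. The steps are as follows.

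- Lemma 2 collects properties of averaging matrices.
- Lemmas 3 and 4 show that a late stretch of a trajectory cannot gain norm, and cannot move without losing norm.
- Lemma 5 applies this to (3), and Lemma 6 bounds the number of truncations.
- Lemma 7 proves convergence and consensus within components.

For nonempty $S\subset\mathcal V$ and arrays $X=(x_i)_{i\in S}$, $Y=(y_i)_{i\in S}$ of vectors in $\mathbb R^l$, put $\langle X,Y\rangle=\sum_{i\in S}\pi_ix_i^Ty_i$. Write $\|\cdot\|$ for the associated norm and operator norm.

Let $\mathcal W_S$ be the set of row-stochastic $S\times S$ matrices with $w_{ii}\ge\kappa$ and $\sum_{i\in S}\pi_iw_{ij}=\pi_j$. They act by $(WX)_i=\sum_jw_{ij}x_j$. The adjoint $W^*=[\pi_jw_{ji}/\pi_i]$ also belongs to $\mathcal W_S$.

The *clusters* of $Z=(z_i)_{i\in S}$ are the classes of agents with equal $z_i$. Set
$$D_W(Z)=\sum_{i,j\in S}\pi_iw_{ij}|z_i-z_j|^2 .$$
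Estimates like those in the next lemma are known in consensus theory [7], [13]. Proofs are included for completeness.

**Lemma 2.** *Let $W,W_s,\dots,W_{t-1}\in\mathcal W_S$.*

*i) $\langle Z,WZ-Z\rangle=-\frac12D_W(Z)$ and $\|WZ\|^2\le\|Z\|^2-\kappa D_W(Z)$.*

*ii) There is $\hat W\in\mathcal W_S$, block diagonal with respect to the clusters of $Z$, such that $\|W-\hat W\|\le C_ZD_W(Z)$. The constant $C_Z$ does not depend on $W$.*

*iii) Let $\Phi(t,k)=W_{t-1}\cdots W_k$ and $\Phi(t,t)=\mathbf I$. For any arrays $u_k$, with $C$ depending only on $\pi$ and $\kappa$,*
$$\Big\|\sum_{k=s}^{t-1}\Phi(t,k+1)u_k\Big\|\le C\max_{s\le k<t}\Big\|\sum_{m=s}^{k}u_m\Big\| .$$

*Proof.* i) The identity follows by expanding $D_W(Z)$. For the inequality, note that
$$\sum_jw_{ij}|z_j|^2-|(WZ)_i|^2=\tfrac12\sum_{j,p}w_{ij}w_{ip}|z_j-z_p|^2\ge\kappa\sum_jw_{ij}|z_i-z_j|^2 .$$
Multiply by $\pi_i$ and sum over $i$.

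ii) For a cluster $J$ and $i,j\in J$, put $\alpha_i=\pi_i\sum_{p\notin J}w_{ip}$ and $\gamma_j=\sum_{p\notin J}\pi_pw_{pj}$. The sums $\sum_{i\in J}\alpha_i$ and $\sum_{j\in J}\gamma_j$ have a common value $q_J$. Define
$$\hat w_{ij}=w_{ij}+\frac{\alpha_i\gamma_j}{\pi_iq_J}\qquad(i,j\in J),$$
with $0/0=0$, and put $\hat w_{ij}=0$ between different clusters. Then $\hat W\in\mathcal W_S$ and $\sum_{i,j}\pi_i|w_{ij}-\hat w_{ij}|=2\sum_Jq_J$. This is at most $C_ZD_W(Z)$, because distinct values of $z_i$ are a positive distance apart.

iii) For $v\in\mathbb R^S$ let $\Gamma(v)=\sum_{i,j}\pi_i\pi_j|v_i-v_j|$. Then
$$\begin{aligned}\Gamma(Wv)&\le\sum_{i\ne j}\pi_i\pi_j\sum_{p,q}w_{ip}w_{jq}|v_p-v_q|\\
&=\Gamma(v)-\sum_i\pi_i^2\sum_{p,q}w_{ip}w_{iq}|v_p-v_q|\\
&\le\Gamma(v)-\kappa\sum_i\pi_i^2|(Wv)_i-v_i| .\end{aligned}$$
Hence every orbit of $v$ under matrices from $\mathcal W_S$ has total variation at most $C|v|$. Apply this to $\Phi(t,k)^*v=W_k^*\Phi(t,k+1)^*v$, with $v$ running through a basis. It gives $\sum_k\|\Phi(t,k+1)-\Phi(t,k)\|\le C$. Summation by parts finishes the proof. $\square$

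The next two lemmas will be used at several scales, so we state them abstractly. Consider a sequence, indexed by $n$, of finite recursions
$$X_{k+1}=W_kX_k-u_k+e_k,\qquad s\le k<t,\quad W_k\in\mathcal W_S, \tag{6}$$
together with step sizes $a_k\ge0$. The set $S$ is fixed. All other objects in (6), including $s$ and $t$, and the step sizes may depend on $n$. Put
$$\tau(I)=\sum_{k\in I}a_k,\qquad E_k=\sum_{m=s}^{k-1}\|e_m\|.$$
Here $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly in $k$ and in intervals $I\subset[s,t)$. Constants do not depend on $n$.

Call the family (6) *regular* if the $X_k$ are uniformly bounded, $a_k=o(1)$, and the following hold for each $i\in S$.

**R1)** $u_{i,k}\in H_i$.

**R2)** $\big|\sum_{k\in I}u_{i,k}\big|\le C\tau(I)+o(1)$.

**R3)** For every $z$ with $P_iz\neq0$ there are $c,\delta>0$ such that
$$z^T\sum_{k\in I}u_{i,k}\ge c\,\tau(I)-o(1)$$
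for all intervals $I$ on which $|P_i(x_{i,k}-z)|\le\delta$.

Regularity is preserved on subsequences and subintervals. Conditions R1)–R3) concern each agent separately, involve neither $W_k$ nor $e_k$, and depend on $x_{i,k}$ only through $P_ix_{i,k}$.

Call $S$ *stable* if every regular family on $S$ satisfies
$$\|X_t\|\le\|X_s\|+2E_t+o(1). \tag{7}$$
By choosing the worst subinterval for each $n$, (7) then holds uniformly over subintervals. Finally, let $\mathcal K_S=\{(v,\dots,v):v\perp H_S\}$.

**Lemma 3.** *Suppose that all nonempty proper subsets of $S$ are stable. Let a regular family on $S$ satisfy $X_s\to Z\notin\mathcal K_S$ and*
$$\|X_k\|\ge\|Z\|+2E_k-o(1),\qquad s\le k\le t. \tag{8}$$
*Then $X_t\to Z$ and $\sum_{k=s}^{t-1}D_{W_k}(Z)\to0$. If $P_iz_i\ne0$ for some $i$, then also $\tau([s,t))\to0$.*

*Proof.* Let $\chi=1$ if $P_iz_i\neq0$ for some $i$, and $\chi=0$ otherwise. Write $Y_k=X_k-Z$, $D_k=D_{W_k}(Z)$, $\tau_k=\tau([s,k))$ and
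$$U_k=E_k+\sum_{m=s}^{k-1}D_m+\chi\tau_k .$$
Let $\hat W_k$ be given by Lemma 2 ii). Both $\hat W_k$ and $\hat W_k^*$ fix $Z$.

*Step 1.* We show that
$$\|Y_k\|\le CU_k+o(1),\qquad s\le k\le t. \tag{9}$$
If $\chi=1$, write
$$Y_{k+1}=W_kY_k+(W_k-\hat W_k)Z+e_k-u_k.$$
Solve this recursion, using $\|W_k\|\le1$ and $Y_s=o(1)$. Lemma 2 ii) bounds the second term, and Lemma 2 iii) with R2) bounds the contribution of the last. This gives (9).

If $\chi=0$, then $Z$ has at least two clusters, since $Z\notin\mathcal K_S$. Write
$$Y_{k+1}=\hat W_kY_k-u_k+e_k',\qquad e'_k=e_k+(W_k-\hat W_k)X_k .$$
As $X_k$ is bounded, $\|e_k'\|\le\|e_k\|+CD_k$. Since $P_iz_i=0$ for all $i$, the restriction of this recursion to each cluster is regular. The clusters are stable by hypothesis. Summing (7) over them gives (9).

*Step 2.* We find $\delta_0\in(0,1]$ and $C_1>0$ such that, for large $n$,
$$U_k\le C_1U_k^2+o(1)\qquad\text{whenever }U_k\le\delta_0. \tag{10}$$
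By (9), if $\delta_0$ is small and $U_k\le\delta_0$, then R3) applies on $[s,k)$ to each $z_i$ with $P_iz_i\ne0$. For the other agents, $z_i^Tu_{i,m}=0$ by R1). Thus
$$\Big\langle Z,\sum_{m=s}^{k-1}u_m\Big\rangle\ge c\chi\tau_k-o(1).$$
By Lemma 2 i) and $\hat W_m^*Z=Z$,
$$\langle Z,Y_{m+1}-Y_m\rangle=-\tfrac12D_m+\langle Z,(W_m-\hat W_m)Y_m\rangle-\langle Z,u_m\rangle+\langle Z,e_m\rangle .$$
The second term is at most $CD_m\|Y_m\|$. Summing and using (9), we get
$$\langle Z,Y_k\rangle\le\|Z\|E_k-\tfrac12\sum_{m=s}^{k-1}D_m-c\chi\tau_k+CU_k^2+o(1).$$
Squaring (8) gives $2\langle Z,Y_k\rangle+\|Y_k\|^2\ge4\|Z\|E_k-o(1)$. Together with (9), these inequalities yield
$$2\|Z\|E_k+\sum_{m=s}^{k-1}D_m+2c\chi\tau_k\le CU_k^2+o(1).$$
Since $Z\neq0$, this is (10).

*Step 3.* Let $k$ be the last index in $[s,t]$ with $U_k\le\min\{\delta_0,1/(2C_1)\}$. By (10) and (9), $U_k=o(1)$ and $Y_k=o(1)$.

Suppose that $k<t$ along a subsequence. By R2), $u_k=o(1)$, so Lemma 2 i) gives
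$$\|X_{k+1}\|\le\|W_kZ\|+\|e_k\|+o(1)\le\|Z\|-\frac{\kappa D_k}{2\|Z\|}+\|e_k\|+o(1).$$
But (8) gives $\|X_{k+1}\|\ge\|Z\|+2\|e_k\|-o(1)$. Hence $D_k+\|e_k\|=o(1)$. As $a_k=o(1)$, we get $U_{k+1}=o(1)$, contrary to the choice of $k$.

So $k=t$ for large $n$, and $U_t\to0$. With (9), this proves all the assertions. $\square$

**Lemma 4.** *Every nonempty $S\subset\mathcal V$ is stable.*

*Proof.* We use induction on the size of $S$. The hypothesis of Lemma 3 on proper subsets is void for singletons, and otherwise it is the induction hypothesis.

First take a regular family with all $X_k\in\mathcal K_S^\perp$. Put $v_k=\|X_k\|-\|X_s\|-2E_k$. Then $v_s=0$ and $v_{k+1}-v_k\le\|u_k\|=o(1)$.

Suppose that $v_t>2\varepsilon>0$ along a subsequence. Let $s'$ be the last index with $v_{s'}\le\varepsilon$. Then $\|X_{s'}\|\ge v_{s'}\ge\varepsilon-o(1)$. Along a further subsequence, $X_{s'}\to Z\in\mathcal K_S^\perp\setminus\{0\}$. On $[s',t]$ we have $v_k\ge v_{s'}$, which gives (8) for the family restarted at $s'$. Lemma 3 yields $X_t\to Z$. This contradicts $\|X_t\|\ge\|X_{s'}\|+\varepsilon$.

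For a general family, let $Q$ be the orthogonal projection onto $\mathcal K_S$ and let $Q'=\mathbf I-Q$. Both $W_k$ and $W_k^*$ fix $\mathcal K_S$ pointwise, so $W_kQ=QW_k=Q$. Also $Qu_k=0$ by R1). Hence $Q'X_k$ is a regular family with disturbances $Q'e_k$, and
$$\|Q'X_t\|\le\|Q'X_s\|+2\sum_k\|Q'e_k\|+o(1),\qquad \|QX_t\|\le\|QX_s\|+2\sum_k\|Qe_k\| .$$
The triangle inequality in $\mathbb R^2$ now gives (7). $\square$

For the rest of this section fix a sample path in $\Omega_0$, and put $x_{i,k}=\theta_{i,k}-\theta^*$. By a *run* of $S$ on $[s,t]$ we mean a solution of
$$X_{k+1}=W_kX_k-\frac ak\,g_k,\qquad g_{i,k}=\phi_{i,k}\big(2\mathbb I_{[d_{i,k+1}<\phi_{i,k}^Tx_{i,k}]}-1\big), \tag{11}$$
with arbitrary $W_k\in\mathcal W_S$. This is the error recursion of (3) for an isolated group. It does not involve $\theta^*$.

**Lemma 5.** *i) Take runs of $S$ with $s\to\infty$, and numbers $r\ge1$ depending on $n$, such that $X_k/r$ is uniformly bounded. Then $X_k/r$ is a regular family with $a_k=a/(kr)$, $u_k=a_kg_k$ and $e_k=0$.*

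*ii) For each $\varepsilon\in(0,1]$ there is $k_\varepsilon$ such that every run, of any $S$, with $s\ge k_\varepsilon$ satisfies*
$$\|X_t\|\le\|X_s\|+\varepsilon\max\{1,\|X_s\|\}.$$

*Proof.* i) R1) and R2) follow from Lemma 1 and Lemma A1 in the Appendix. For R3), note that
$$g_{i,k}^Tx_{i,k}=|\phi_{i,k}^Tx_{i,k}-d_{i,k+1}|\pm d_{i,k+1}\ge L_{i,k}(x_{i,k}).$$
Let $\tilde x=x_{i,k}/r$. By convexity and $L_{i,k}(0)=0$,
$$g_{i,k}^T\tilde x\ge L_{i,k}(r\tilde x)/r\ge L_{i,k}(\tilde x).$$
If $|P_i(\tilde x-z)|\le\delta$, it follows that
$$g_{i,k}^Tz\ge L_{i,k}(z)-2\delta|\phi_{i,k}|.$$
When $P_iz\ne0$ and $\delta$ is small, the Cesàro means of the right side have a positive limit by Lemma 1. Lemma A1 then gives R3).

ii) Otherwise there are violating runs of one set $S$ with $s\to\infty$. Stop each at its first violation and take $r=\max\{1,\|X_s\|\}$. Since $|\phi_{i,k}|/k\to0$, we have $\|X_k\|/r\le2+o(1)$. By i) and Lemma 4, $\|X_t\|/r\le\|X_s\|/r+o(1)$, a contradiction. $\square$

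**Lemma 6.** *Under C1)–C3), the counters of (4) are eventually constant, and from some time on its estimates obey (3). For both algorithms,*
$$\sup_{i,k}|\theta_{i,k}|\le C(1+|\theta^*|), \tag{12}$$
*where $C$ does not depend on $\theta^*$.*

*Proof.* Choose $k_*\ge1$ so that Lemma 5 ii) holds with $\varepsilon=1$ for $s\ge k_*$, and so that $a|\phi_{i,k}|/k\le1$ for all $i$ and $k\ge k_*$. For both algorithms,
$$\max_i|\theta_{i,K}|\le\max_i|\theta_{i,1}|+\sum_{k<K}\frac ak\max_i|\phi_{i,k}|. \tag{13}$$
For (3), the bound (12) follows from (13) and Lemma 5 ii).

For (4), let $\sigma_k=\max_i\sigma_{i,k}$. Each counter is nondecreasing, and $\sigma_{k+1}\le\sigma_k+1$. Also $|\theta_{i,k+1}|\le\sigma_k$, and $\theta_{i,k+1}=0$ whenever $\sigma_{i,k+1}>\sigma_{i,k}$.

Suppose that $\sigma_k=m\ge k_*$ exactly for $s\le k\le t$, where $t<\infty$. Then $s\ge k_*$. On this interval put
$$S_k=\{i:\sigma_{i,k}=m\},\qquad M_k=\max_{i\in S_k}|\theta_{i,k}|.$$
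The sets $S_k$ increase, and each agent enters with estimate zero. In particular $M_s=0$. For $i\in S_k$ we have $|\theta'_{i,k+1}|\le M_k+1$, so $M_{k+1}\le M_k+1$ for $k<t$. An agent whose counter reaches $m+1$ at time $t+1$ has $\hat\sigma_{i,t}=m$ and $|\theta'_{i,t+1}|>m$. It therefore belongs to $S_t$, and $m<M_t+1$.

If $k<t$ and $S_{k+1}=S_k=S$, no agent outside $S$ has a neighbour in $S$ at time $k$. Hence $q_S(k)=q_{\mathcal V\setminus S}(k)=0$, and the restriction of $W(k)$ to $S$ lies in $\mathcal W_S$. No agent of $S$ is truncated at this step, so $S$ performs a step of (11).

The set $S_k$ changes at most $N-1$ times. Applying Lemma 5 ii) to the at most $N$ intervening runs gives $M_t\le C(1+|\theta^*|)$, with $C$ depending only on $N$ and $\pi$. This bounds $m$. Thus $\sup_k\sigma_k\le C(1+|\theta^*|)$, and (12) follows.

The counters are therefore eventually equal to constants $\bar\sigma_i$, and no further truncation occurs. For large $k$, $w_{ij}(k)>0$ implies $\bar\sigma_j\le\bar\sigma_i$. By C3), $\sum_{i,j}\pi_iw_{ij}(k)(\bar\sigma_i-\bar\sigma_j)=0$. So neighbours have equal counters, and (4) reduces to (3). $\square$

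**Lemma 7.** *Assume C1)–C3). Let $X_k$ satisfy (11) for all large $k$, with $S=\mathcal V$ and $W_k=W(k)$. Then $X_k$ has a limit $(x_{i,\infty})_{i\in\mathcal V}$ with $P_ix_{i,\infty}=0$ for all $i$. The limit is constant on each component of the infinite flow graph.*

*Proof.* With $Q$ as in Lemma 4, $QX_k$ is eventually a constant element of $\mathcal K_{\mathcal V}$. Subtracting it changes neither (11) nor the assertions. So assume $X_k\in\mathcal K_{\mathcal V}^\perp$.

By Lemma 5 ii), $X_k$ is bounded and $\limsup\|X_k\|\le\liminf\|X_k\|$. If the limit of the norms is zero, we are done. Otherwise choose $s_n\to\infty$ with $X_{s_n}\to Z\notin\mathcal K_{\mathcal V}$. For any $t_n\ge s_n$, the runs on $[s_n,t_n]$ form a regular family satisfying (8). By Lemma 4, Lemma 3 applies.

Since $t_n$ is arbitrary, $X_k\to Z$ and $\sum_kD_{W(k)}(Z)<\infty$. The latter forces $z_i=z_j$ on each edge of the infinite flow graph. For $t_n=2s_n$ we have $\tau([s_n,t_n))\ge a\log2$. Hence $P_iz_i=0$ for all $i$. $\square$

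***Proof of Theorem 1.*** Part i) follows from Lemmas 6 and 7. If (5) holds, then $H_{\mathcal C}=\mathbb R^l$ for each component, so $\theta_{\mathcal C}=\theta^*$.

Suppose that (5) fails for a deficient set $S$. Take a unit vector $v\perp H_S$ and let $\theta^*=rv$ with $r>0$. For $i\in S$ we have $v^Tg_{i,k}=0$, so both algorithms satisfy
$$|v^T\theta_{i,k+1}|\le\sum_jw_{ij}(k)|v^T\theta_{j,k}|.$$
Put $V_k=\sum_{i\in S}\pi_i|v^T\theta_{i,k}|$. By C3) and (12),
$$V_{k+1}\le V_k+C(1+r)\,q_S(k).$$
For fixed $K$, (13) bounds $V_K$ independently of $r$. Therefore
$$\limsup_{r\to\infty}\ \frac1r\lim_{k\to\infty}V_k\le C\sum_{k\ge K}q_S(k).$$
The right side tends to zero as $K\to\infty$. Consistency would give $\lim_kV_k=r\sum_{i\in S}\pi_i$, so it fails for all large $r$. $\square$

## 5. Convergence Rate of the Estimates

Divide time into *epochs* $[t_j,t_{j+1})$. Put $t_0=3$, and let $t_{j+1}$ be the smallest integer $t\ge e^{1/a}t_j$ such that
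$$\sum_{k=t_j}^{t-1}q_S(k)\ge1\quad\text{for every deficient }S.$$
All $t_j$ are finite exactly when (5) holds. For $k\ge3$ write
$$\nu(k)=\max\{j:t_j\le k\},\qquad\lambda(k)=\sqrt{\frac{\log\log k}{k}},$$
and set $A_i=2f_i\,\mathbb E[\phi_{i,1}\phi_{i,1}^T]$.

**Theorem 2.** *Assume C1) and C4), and let C3) and (5) hold almost surely, with nonrandom $\pi$ and $\kappa$. There is $\rho\in(0,1)$, depending only on $\pi$, $\kappa$ and $A_1,\dots,A_N$, such that both (3) and (4) satisfy*
$$\max_i|\theta_{i,k}-\theta^*|=O\Big(\max_{0\le j\le\nu(k)}\rho^{\,\nu(k)-j}\lambda(t_j)\Big)\quad\text{a.s.} \tag{14}$$
*In particular:*

*i) The error is $O(\rho_a^{\nu(k)})$ a.s., where $\rho_a=\max\{\rho,e^{-1/(3a)}\}$.*

*ii) Suppose that $a>1/(2\log(1/\rho))$ and that $\sum_{s\le k<e^{1/a}s}q_S(k)\ge1$ for every deficient $S$ and all large $s$. Then the error is $O(\sqrt{\log\log k/k})$ a.s.*

**Remark 2.** For the networks of [1], $\nu(k)=a\log k+O(1)$, so i) is a polynomial rate for every gain. These networks also satisfy the flow condition in ii). So does a network that uses one irreducible matrix at the times $\lfloor\gamma^j\rfloor$ and $\mathbf I$ otherwise, if $H_{\mathcal V}=\mathbb R^l$ and $\gamma>1$ is close to one. It communicates only $O(\log k)$ times up to time $k$.

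The proof applies Lemmas 3 and 4 at the scale of the current error.

**Lemma 8.** *There are $\rho\in(0,1)$ and $K>0$, depending only on $\pi$, $\kappa$ and the $A_i$, with the following property. Let $a>0$, let $\{W(k)\}$ satisfy C3) and (5), and suppose that for large $k$*
$$x_{i,k+1}=\sum_jw_{ij}(k)x_{j,k}-\frac ak\big(B_{i,k}x_{i,k}-\xi_{i,k+1}\big). \tag{15}$$
*Assume that the $B_{i,k}$ are positive semidefinite, have range in $H_i$, and have Cesàro means tending to $A_i$. Assume that $\xi_{i,k+1}\in H_i$ and that $\|\sum_{k\in I}\frac ak\xi_{k+1}\|\le\beta(s)$ for all $I\subset[s,\infty)$, where $\beta(s)>0$.*

*Then for all large $j$, with $r_j=\max\{\|X_{t_j}\|,K\beta(t_j)\}$,*
$$\max_{t_j\le k\le t_{j+1}}\|X_k\|\le2r_j,\qquad\|X_{t_{j+1}}\|\le\rho\,r_j. \tag{16}$$

*Proof.* Suppose not. For each $n\ge2$ there is then a recursion (15), with its own gain and network, for which (16) with $\rho=1-1/n$ and $K=n$ fails infinitely often. Put $a_k=a/k$. By Lemma A1, we can choose a failing $j$ so large that (15) holds from $t_j$ on, $a/t_j\le1/n$, and
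$$\Big|\sum_{k\in I}a_kB_{i,k}-\tau(I)A_i\Big|\le\frac{1+\tau(I)}n\qquad\text{for all }i\text{ and }I\subset[t_j,\infty). \tag{17}$$
Let $s=t_j$. Let $t$ be the first index in $[t_j,t_{j+1}]$ with $\|X_t\|>2r_j$, or $t_{j+1}$ if there is none. Put
$$\tilde X_k=X_k/r_j,\qquad u_{i,k}=a_k(B_{i,k}\tilde x_{i,k}-\xi_{i,k+1}/r_j),\qquad e_k=0 .$$

This family is regular. R1) is clear. The noise contributes at most $1/n$ to $\|\sum_{k\in I}u_k\|$. For $k<t$ we have $\|\tilde X_k\|\le2$ and $|B_{i,k}|\le\operatorname{tr}B_{i,k}$, so (17) gives R2). It follows that $\tilde X_t$ is bounded too. If $|P_i(\tilde x_{i,k}-z)|\le\delta$, then
$$z^TB_{i,k}\tilde x_{i,k}\ge z^TB_{i,k}z-\delta|z|\operatorname{tr}B_{i,k}.$$
Since $z^TA_iz>0$ when $P_iz\ne0$, (17) gives R3) for small $\delta$.

By Lemma 4, $\|\tilde X_t\|\le1+o(1)$. So for large $n$ the first inequality in (16) holds and $t=t_{j+1}$. The second must fail, that is, $\|\tilde X_t\|>1-1/n$. Lemma 4 on the intervals $[k,t]$ now gives $\|\tilde X_k\|\ge1-o(1)$ throughout.

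Along a subsequence, $\tilde X_s\to Z$ with $\|Z\|=1$, and (8) holds. By (5), $\mathcal V$ is not deficient, so $\mathcal K_{\mathcal V}=\{0\}$ and Lemma 3 applies. Since $\tau([s,t))\ge a\log(t/s)\ge1$, we have $P_iz_i=0$ for all $i$. A cluster $J$ on which $z_i\ne0$ is therefore deficient. By the definition of an epoch,
$$\sum_{k=s}^{t-1}D_{W(k)}(Z)\ge c\sum_{k=s}^{t-1}q_J(k)\ge c>0 .$$
This contradicts Lemma 3. $\square$

***Proof of Theorem 2.*** Put $h_i(v)=(2F_i(v)-1)/v$ and $h_i(0)=2f_i$. This function is nonnegative, bounded, and continuous at zero. By C4),
$$\mathbb E[g_{i,k}\mid\mathcal F_k]=B_{i,k}x_{i,k},\qquad B_{i,k}=h_i(\phi_{i,k}^Tx_{i,k})\,\phi_{i,k}\phi_{i,k}^T .$$
Let $\xi_{i,k+1}=B_{i,k}x_{i,k}-g_{i,k}$. By Lemma 6, (15) holds eventually. The $\xi_{i,k+1}$ are martingale differences in $H_i$, bounded by $2|\phi_{i,k}|$. By the ergodic theorem and Lemma A2, we may take $\beta(s)=C\lambda(s)$, with $C$ depending on the sample path.

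By Theorem 1, $x_{i,k}\to0$. Hence, for every $M>0$, as $k\to\infty$,
$$|B_{i,k}-2f_i\phi_{i,k}\phi_{i,k}^T|\le o(1)+C|\phi_{i,k}|^2\,\mathbb I_{[|\phi_{i,k}|>M]} .$$
Apply the ergodic theorem and let $M\to\infty$ through the integers. This shows that the Cesàro means of $B_{i,k}$ tend to $A_i$ a.s.

Lemma 8 now gives $r_{j+1}\le\max\{\rho r_j,K\beta(t_{j+1})\}$ for large $j$. Iterating and using the first inequality in (16) proves (14).

Part i) follows from $\lambda(t_j)\le Ct_j^{-1/3}\le Ce^{-j/(3a)}$. In ii), $t_{j+1}=\lceil e^{1/a}t_j\rceil$ for large $j$, so $\lambda(t_{j+1})/\lambda(t_j)\to e^{-1/(2a)}>\rho$. The maximum in (14) is then $O(\lambda(t_{\nu(k)}))=O(\lambda(k))$. $\square$

## 6. Examples

All examples use (3) with $a=1$.

**Example 1 (the first moment is needed).** Let $\phi_{1,k}$ be iid with $\mathbb E|\phi_{1,1}|=\infty$. By the Borel–Cantelli lemma, $|\phi_{1,k}|>k$ infinitely often a.s. Consistency would give
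$$|\phi_{1,k}|/k=\Big|\theta_{1,k+1}-\sum_jw_{1j}(k)\theta_{j,k}\Big|\to0,$$
so it fails a.s.

**Example 2 (balance cannot be dropped).** Take $N=2$, $l=1$, $\phi_{1,k}=1$, $\phi_{2,k}=0$ and zero initial values. Agent 1 always uses the weights $(\frac12,\frac12)$. Agent 2 uses them when $k$ is a power of two, and otherwise keeps its estimate. Both links carry infinite total weight.

The difference $\Delta_k=\theta_{1,k}-\theta_{2,k}$ satisfies $|\Delta_{k+1}|\le|\Delta_k|/2+1/k$. Thus $|\Delta_k|\le C/k$ with an absolute constant $C$. Hence $|\theta_{2,k}|\le\sum_{j\ge0}|\Delta_{2^j}|/2\le C$, whatever $\theta^*$ is. Consistency fails for $|\theta^*|>C$.

**Example 3 (self-weights cannot be dropped).** Take $N=2$, $l=1$ and $\phi_{i,k}=1$, and let every $W(k)$ exchange the two estimates. Let $d_{1,k}=-d_{2,k}=(-1)^{k+\zeta}v_k$, where the $v_k$ are iid uniform on $[0,1]$ and $\zeta$ is an independent fair bit. Then C1) and C2) hold, and $W(k)$ is doubly stochastic.

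Let $b_k$ be the error at time $k$ of the agent with $d_{i,k+1}<0$. If both errors tended to zero, then eventually
$$b_{k+1}-b_k\ge\frac1k\big(1-2\mathbb I_{[v_{k+1}<1/4]}\big).$$
The sum of the right sides is $+\infty$ a.s., a contradiction.

**Example 4 (geometric decay in $\nu(k)$ cannot be improved in general).** Use the regressors of Example 2, iid standard Gaussian noise, and initial errors equal to one. Both agents use the weights $(\frac12,\frac12)$ at times $k_1<k_2<\cdots$, and $W(k)=\mathbf I$ otherwise.

If the exchanges stopped after $k_{j-1}$, Theorem 1 would give $x_{1,k}\to0$ a.s. We can therefore choose the $k_j$ successively so that $k_1\ge3$, $k_{j+1}\ge3k_j$ and $\mathbb P(|x_{1,k_j}|>4^{-j})\le4^{-j}$. With probability at least $2/3$, for all $j$,
$$x_{2,k_j+1}=2^{-j}\Big(1+\sum_{p=1}^j2^{p-1}x_{1,k_p}\Big)\ge2^{-j-1}.$$
Each epoch contains four exchanges. On this event, $x_{2,k}\ge16^{-\nu(k)-1}$ for all $k\ge3$.

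## 7. Concluding Remarks

Under C1)–C3), the sign algorithm of [1] is strongly consistent exactly when every deficient group of agents receives infinite total weight. This removes the boundedness assumption left open in [1], together with the assumptions on mixing, independence, densities and intercommunication intervals. It also shows that the expanding truncations are unnecessary.

The constant $\rho$ in Theorem 2 comes from a compactness argument, and an explicit value would be useful for choosing the gain. Rates under temporally dependent noise are not obtained here.

## Appendix

The following estimates are standard.

**Lemma A1.** *If $\frac1n\sum_{k=1}^n\xi_k\to\mu$, there are $\eta_s\to0$ such that, for every interval $I\subset[s,\infty)$,*
$$\Big|\sum_{k\in I}\frac{\xi_k-\mu}k\Big|\le\eta_s\Big(1+\sum_{k\in I}\frac1k\Big).$$
*In particular, $\xi_k/k\to0$.*

*Proof.* For any sequence $T_k$, summation by parts gives
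$$\sum_{k=p}^{t-1}\frac{T_k-T_{k-1}}k=\frac{T_{t-1}}t-\frac{T_{p-1}}p+\sum_{k=p}^{t-1}\frac{T_k}{k(k+1)}. \tag{18}$$
Take $T_k=\sum_{m\le k}(\xi_m-\mu)$ and $\eta_s=2\sup_{k\ge s-1}|T_k|/(k+1)$. $\square$

**Lemma A2.** *Let $\xi_{k+1}$ be martingale differences with $|\xi_{k+1}|\le b_k$, where $b_k$ is $\mathcal F_k$-measurable and $\sum_{k\le n}b_k^2=O(n)$ a.s. Then*
$$\sup_{I\subset[s,\infty)}\Big|\sum_{k\in I}\frac{\xi_{k+1}}k\Big|=O(\lambda(s))\quad\text{a.s.}$$

*Proof.* It suffices to treat one coordinate. Let $T_n=\sum_{k\le n}\xi_{k+1}$. Hoeffding's lemma gives $\mathbb E[e^{\alpha\xi_{k+1}}\mid\mathcal F_k]\le e^{\alpha^2b_k^2/2}$ for real $\alpha$. Hence
$$\exp\Big(\alpha T_n-\frac{\alpha^2}2\sum_{k\le n}b_k^2\Big)$$
is a nonnegative supermartingale starting at one. The probability that it ever exceeds $j^2$ is at most $j^{-2}$.

Take $\alpha=\pm\sqrt{2^{-j}\log j}$ and apply the Borel–Cantelli lemma. This gives $\max_{n\le2^j}|T_n|=O(\sqrt{2^j\log j})$ a.s. Thus $T_n=O(n\lambda(n))$, and (18) finishes the proof. $\square$
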